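# On Stable Joint Plans for Robots That Lose Sight of Each Other

Claude

*Autonomous unpublished manuscript*

## Abstract

Two robots move at the same speed on a connected undirected graph, see each other only at distance at most one, and do not obstruct each other. They start within sight and must occupy two given vertices simultaneously. Their plan should be stable in the sense of Tennenholtz: neither robot can prevent the goal without its partner noticing. We show that if such a plan exists, then there is one of length linear in the diameter. Existence can be decided, and a plan found, in polynomial time on every planar graph, and hence in every one-storey grid warehouse. With two storeys the problem is NP-complete. On median graphs we characterize the attainable targets. On an empty rectangular grid, they are the pairs at distance at most two and the pairs a knight's move apart.

## 1 Introduction

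*Mutual observation* lets a designer enforce a plan that she cannot supervise herself. Tennenholtz (1997) calls a joint plan *stable* if it achieves the goal and any unilateral deviation that prevents the goal is detected by the other agent. He shows that stability can be verified in polynomial time, that synthesis is NP-complete, and that synthesis becomes polynomial if all deviations must be detected within a fixed number of steps. Berwanger and Ramanujam (2017) study the related task of identifying the deviator, which is undecidable under general imperfect monitoring.

Similar requirements have appeared in robot security. Wardega, Tron and Li (2019) use logic-based planning to schedule sightings that keep a compromised robot out of forbidden zones. Wardega et al. (2023) observe that such schedules need not exist and are expensive to find, and instead withhold the future part of the plan. Yang and Tron (2024) constrain the region that a robot can reach between two sightings.

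Tennenholtz's running example is a pair of warehouse robots with a sight range of one cell, and his sample goal sends the agents to locations $l_1$ and $l_2$. His hardness proof, however, uses a very different system, in which the actions of one agent move the other. In this paper we ask the question that the example raises: *to which pairs of locations can the two robots be stably sent?* Once the targets are out of sight of each other, neither robot can witness the goal. Each must infer its partner's visit from where and when they parted and met again.

To illustrate, consider a circular corridor. Robot 1 stands at $l_1$. Robot 2 leaves on one side and reappears on the other, so it must have passed $l_2$. The robots then exchange roles. Thus every pair of targets is attainable in the corridor. On an empty floor, by contrast, we will see that targets four cells apart are unattainable, however much time is allowed.

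We answer the question for robots that start within sight of each other and do not obstruct each other. Section 2 presents the setting. Section 3 shows that a shortest proof of a visit consists of two almost straight runs, which bounds the length of stable plans. Section 4 determines the attainable targets on floors without obstacles. Section 5 contains our main result, a polynomial synthesis algorithm for all planar graphs, with no restriction on the detection delay. Section 6 shows that a second storey makes the problem NP-complete.

## 2 The Computational Setting

### Definition 2.1:

A *floor plan* is a connected undirected graph $G=(V,E)$ with $n\ge2$ vertices, distance $d$ and diameter $\Delta$. We write $N[\cdot]$ for the closed neighborhood of a vertex or a set. A *walk* is a sequence of vertices, indexed by an interval of integer times, in which consecutive vertices are equal or adjacent. A *joint plan* of length $T$ is a pair $(x,y)$ of walks on $[0,T]$, for robots 1 and 2 respectively.

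A robot at $u$ *sees* the vertices of $N[u]$. Its state consists of its own position, together with its partner's position if it sees it and a blank symbol otherwise. The robots may share a vertex and may pass each other. The *goal* is that, at some time, robot 1 is at $l_1$ while robot 2 is at $l_2$. As in (Tennenholtz 1997), the plan may continue after the goal is reached. We write $D=d(l_1,l_2)$.

### Definition 2.2:

Fix a joint plan $(x,y)$. A walk $z$ is *seen* at time $t$ if $z_t\in N[x_t]$. It *hits* at time $t$ if $x_t=l_1$ and $z_t=l_2$. It is an *imitation* of $y$ if it starts where $y$ does and, at every time, either $z_t=y_t$ or both walks are unseen.

The plan *binds robot 2* if every imitation of $y$ hits at some time. Binding robot 1 is defined symmetrically. The plan is *stable* if it binds both robots.

The imitations are exactly the behaviors of robot 2 that robot 1 cannot distinguish from the prescribed one. Since $y$ imitates itself, a stable plan reaches the goal. Tennenholtz also requires the length to be at most the number of system configurations. Corollary 3.4 will show that this requirement costs nothing here.

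### Definition 2.3:

An *alibi* for a robot is a joint plan that binds this robot and in which the robots see each other at the first and at the last time. An alibi may start anywhere.

**Lemma 2.4:** *The following are equivalent.*

1. *There is a stable plan from some initial configuration in which the robots see each other.*
2. *Each robot has an alibi.*
3. *There is a stable plan from every initial configuration.*

*Alibis of lengths $T_1$ and $T_2$ yield stable plans of length at most $T_1+T_2+2\Delta$.*

**Proof:** Given (1), prolong the plan until the robots meet. The result is an alibi for both. Given (2), send the robots to the start of one alibi and execute it, and then do the same with the other. When an alibi starts the robots see each other, so an imitation of the whole plan restricts to an imitation within the alibi. Hence (3) holds, with the stated length. Clearly (3) implies (1). ∎

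It therefore suffices to study alibis for robot 2. We call robot 1 the *monitor*. If $D\le1$, the goal configuration is itself an alibi of length zero, so from now on we assume $D\ge2$. Notice that reversing time turns an alibi into an alibi.

## 3 The Structure of Alibis

A monitor might hope to gain by waiting at its target, by returning to it repeatedly, or by patrolling the shortcuts available to its partner. The following theorem shows that a shortest alibi has room for none of this. The monitor runs to $l_1$ and on to the meeting point, and wastes at most one step on each leg.

**Theorem 3.1:**

*Let $(x,y)$ be a shortest alibi for robot 2. Let $T$ be its length, $p=y_0$ and $q=y_T$. There is a time $\tau$, with $0<\tau<T$, such that:*

1. *$y$ is unseen during $[1,T-1]$, $x_\tau=l_1$, and every imitation of $y$ is at $l_2$ at time $\tau$.*
2. *$\tau\le d(p,l_1)\le\tau+1\le d(y_1,l_1)\le\tau+2$. The same holds with $q,\ y_{T-1},\ T-\tau$ in place of $p,\ y_1,\ \tau$.*
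3. *If $1<\tau<T-1$, then $y_1,\dots,y_{T-1}$ is a shortest path, and every shortest path between its ends passes through $l_2$.*
4. *$T\le d(p,q)+4$.*

We will often use the following consequence of the triangle inequality.

> $(*)$ If $d(v,x_t)>|t-s|+1$, then a walk that is at $v$ at time $s$ is unseen at all times from $s$ to $t$.

Fix a shortest alibi. Suppose that $y$ were seen at a time $t$ with $0<t<T$. One of the parts on $[0,t]$ and $[t,T]$ would then be a shorter alibi, since otherwise we could concatenate two imitations that never hit. So the set $\mathcal H$ of imitations consists of all walks from $p$ to $q$ on $[0,T]$ that are unseen during $[1,T-1]$. Every member of $\mathcal H$ hits, and since $D\ge 2$ it can do so only during $[1,T-1]$.

The next lemma uses the equality of the robots' speeds. If a deviator could reach the monitor from some point, then the monitor could have started from that point.

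**Lemma 3.2:** *Let $z\in\mathcal H$, $1\le s\le t\le T$, and $d(z_s,x_t)\le t-s+1$. Then some member of $\mathcal H$ agrees with $z$ up to time $s$ and has no hit at time $t$ or later.*

**Proof:** We may take $t\ge s$ to be the least time satisfying the inequality, since this only strengthens the conclusion. Suppose the conclusion fails. By the inequality, there is a walk $x'$ on $[s,T]$ that starts in $N[z_s]$ and agrees with $x$ from time $t$ on.

Consider the joint plan $(x',z)$ on $[s,T]$, and let $w$ be an imitation in it. The original monitor does not see $w$ before time $t$, by the minimality of $t$. From time $t$ on, the two monitors coincide. Hence $z$ up to time $s$, followed by $w$, belongs to $\mathcal H$. By assumption it hits at time $t$ or later, when $x'=x$. So $(x',z)$ is a shorter alibi, a contradiction. ∎

Reversing time gives the *mirror form* of the lemma: if $0\le t\le s\le T-1$ and $d(z_s,x_t)\le s-t+1$, then some member of $\mathcal H$ agrees with $z$ from time $s$ on and has no hit at time $t$ or earlier.

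Let $\tau$ and $\tau'$ be the first and the last time at which any member of $\mathcal H$ hits.

**Lemma 3.3:** *$x_t=l_1$ for all $t\in[\tau,\tau']$.*

**Proof:** *Case $D\ge3$.* We first show that the monitor does not see $l_2$ during $[\tau,\tau']$. Suppose it does at time $u$. Then neither $x_u$ nor $x_{u-1}$ is $l_1$, so $\tau\le u-2$ and $u<\tau'$. Apply the mirror form, with $s=\tau'$ and $t=u$, to a walk that hits at $\tau'$. We obtain $z\in\mathcal H$ with no hit up to time $u$.

Let $s\ge0$ be the least time with $d(z_s,l_2)>u-2-s$. Since $d(p,l_2)\le\tau\le u-2$, we have $1\le s\le u-1$. Minimality gives $d(z_s,l_2)\le u-s$, and hence $d(z_s,x_u)\le u-s+1$. By Lemma 3.2, some member of $\mathcal H$ agrees with $z$ up to time $s$ and has no hit from time $u$ on. It has no hit up to time $s$. It is too far from $l_2$ to hit during $[s,u-2]$, and it cannot hit at $u-1$. So it never hits, a contradiction.

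Now suppose that $x_u\ne l_1$ for some $u\in(\tau,\tau')$. Let $z,z'\in\mathcal H$ hit at $\tau$ and $\tau'$ respectively. Choose neighbors $a,a'$ of $l_2$ with $a\in N[z_{\tau-1}]$ and $a'\in N[z'_{\tau'+1}]$. Define a walk that follows $z$ before $\tau$ and $z'$ after $\tau'$. At a time $t\in[\tau,\tau']$ it is at $l_2$ if $x_t\neq l_1$. Otherwise it is at $a$ if $t<u$, and at $a'$ if $t>u$. The monitor does not see $l_2$ during this interval, and it cannot see $a$ or $a'$ from $l_1$. So this walk is in $\mathcal H$ and never hits, a contradiction.

*Case $D=2$.* Suppose the lemma fails. Let $\beta$ be least such that the monitor is at $l_1$ throughout $[\beta,\tau']$. Let $\sigma$ be the last time before $\beta$ at which it is at $l_1$. Then $\tau\le\sigma\le\beta-2$. The mirror form, with $s=\tau'$ and $t=\sigma$, gives $z\in\mathcal H$ with $z_{\tau'}=l_2$ and no hit before $\beta$.

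Let $s\le\beta$ be the greatest time with $d(z_s,l_1)\le\beta-s+1$. Time 1 qualifies, since $d(z_1,l_1)\le\sigma+2\le\beta$. Time $\beta$ does not, since $z$ is unseen then. So $1\le s<\beta$, and maximality gives
$$d(z_s,l_1)\ge\beta-s,\qquad d(z_s,l_2)\ge\beta-2-s .$$
By Lemma 3.2, some member of $\mathcal H$ agrees with $z$ up to time $s$ and has no hit from time $\beta$ on. It must hit during $(s,\sigma]$. This forces
$$s<\sigma=\beta-2,\qquad d(z_s,l_2)=\sigma-s .$$
Moreover $d(z_s,x_\sigma)\ge\sigma-s+2$. So by $(*)$, no walk that is at $z_s$ at time $s$ is seen during $[s,\sigma]$.

Suppose that $x_{\sigma+1}$ does not see $l_2$. Follow $z$ up to time $s$ and then a shortest path to $l_2$, pausing once just before $l_2$ so as to enter it at time $\sigma+1$. Stay there until $\tau'$, and then follow $z$. This walk is in $\mathcal H$ and has no hit up to time $\sigma+1$. Lemma 3.2, applied with the times $\sigma+1$ and $\beta$, turns it into a member of $\mathcal H$ that never hits, a contradiction.

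Suppose instead that $x_{\sigma+1}$ sees $l_2$. Then $d(z_s,x_{\sigma+1})\le\sigma-s+1$. So there is a walk $x'$ on $[s,T]$ that starts in $N[z_s]$, has $x'_\sigma=x_{\sigma+1}$, and agrees with $x$ from time $\sigma+1$ on. Let $w$ be an imitation in the plan $(x',z)$ on $[s,T]$. Then $z$ up to time $s$, followed by $w$, belongs to $\mathcal H$ and therefore hits. It cannot hit before $\sigma$, because $d(z_s,l_2)=\sigma-s$. It cannot hit at $\sigma$, because $x'_\sigma$ sees $l_2$ and $z_\sigma\ne l_2$. So it hits later, when $x'=x$. Thus $(x',z)$ is a shorter alibi, a contradiction. ∎

**Proof of Theorem 3.1:** Suppose that $\tau<\tau'$. By Lemma 3.3, deleting the times $(\tau,\tau']$ from $x$ leaves a walk. Let robot 2 follow, up to time $\tau$, a member of $\mathcal H$ that hits at $\tau$, and then the part after $\tau'$ of a member that hits at $\tau'$. Every imitation in this shorter plan is at $l_2$ at time $\tau$. Otherwise, letting it pause at that time for $\tau'-\tau$ steps would give a member of $\mathcal H$ with no hit in $[\tau,\tau']$, and hence with no hit at all. So we have a shorter alibi, a contradiction. Therefore $\tau=\tau'$, which proves (1).

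If $d(y_1,l_1)\le\tau$, then Lemma 3.2 with $s=1$ and $t=\tau$ contradicts (1). Also $d(p,l_1)\le d(p,x_0)+\tau\le\tau+1$. The other inequalities of (2) follow from $d(p,y_1)\le1$ and from reversing time.

By (2) and $(*)$, every walk from $y_1$ to $y_{T-1}$ on $[1,T-1]$ is unseen, and so is at $l_2$ at time $\tau$. Let $1<\tau<T-1$. The ball of radius $\tau-1$ around $y_1$ and the ball of radius $T-1-\tau$ around $y_{T-1}$ then have only $l_2$ in common. Both radii are positive. If their sum exceeded the distance between the centers, the balls would share two vertices: two consecutive vertices of a shortest path between the centers or, if the centers coincide, the center and a neighbor. Hence $d(y_1,y_{T-1})=T-2$. This proves (3), and it proves (4) in this case.

If $\tau=1$, then (2) gives $d(p,q)\ge d(q,l_1)-d(p,l_1)\ge T-3$. The case $\tau=T-1$ is symmetric. ∎

Together with Lemma 2.4, this yields the following.

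**Corollary 3.4:** *If the robots start within sight and a stable plan exists, then there is one of length at most $4\Delta+8$.*

Each robot has at least $2n$ states, and $4\Delta+8\le4n^2$. So this plan also meets Tennenholtz's length requirement.

## 4 Floors without Obstacles

A *median* of three vertices is a vertex that lies on a shortest path between each two of them. In a *median graph*, every three vertices have exactly one median. In particular, there are no triangles. Trees and rectangular grids of any dimension are median graphs. So is every connected subgraph of the square grid whose bounded faces are all unit squares, since such graphs are squaregraphs, and squaregraphs are median graphs (Bandelt, Chepoi, & Eppstein 2010). This covers floors of arbitrary shape with no free-standing obstacle.

**Theorem 4.1:**

*Let $G$ be a median graph, and let the robots start within sight. A stable plan exists if and only if either $D\le2$, or $D=3$ and each target has at least two neighbors at distance 2 from the other target.*

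**Proof:** We show that robot 2 has an alibi if and only if $D\le2$, or $D=3$ and $l_2$ has two neighbors at distance 2 from $l_1$. Lemma 2.4 then applies.

If $D=2$, let $m$ be a common neighbor of the targets. Take $x=(m,l_1,l_1)$ and $y=(l_2,l_2,m)$. At time 1 an imitation is in $N[l_2]\cap N[m]=\{l_2,m\}$, and $m$ is seen. So this is an alibi.

If $D=3$ and $m\ne m'$ are two such neighbors, let $g$ be the median of $m,m',l_1$. It is adjacent to all three. Take $x=(g,l_1,g)$ and $y=(m,l_2,m')$. The only common neighbors of $m$ and $m'$ are $l_2$ and $g$: given a third one $v$, both $m$ and $m'$ would be medians of $l_2,g,v$. Since $g$ is seen at time 1, this is an alibi.

Conversely, take a shortest alibi, with the notation of Theorem 3.1. If $\tau=1$, then $D=d(y_1,l_1)\le3$, and likewise $D\le3$ if $\tau=T-1$. Otherwise, let $g$ be the median of $y_1,y_{T-1},l_1$. It lies on a shortest path from $y_1$ to $y_{T-1}$, and this path contains $l_2$. Reversing time if necessary, we may assume that $l_2$ lies between $y_1$ and $g$, possibly with $l_2=g$. Then
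$$\tau+2\ \ge\ d(y_1,l_1)=(\tau-1)+d(l_2,g)+d(g,l_1)\ \ge\ \tau-1+D .$$
So $D\le3$ in all cases.

Let $D=3$. By Theorem 3.1(2), some $c\in\{p,y_1\}$ has $d(c,l_1)=\tau+1$. Also $d(c,l_2)\le\tau$. The distance from $l_2$ to the median of $c,l_1,l_2$ is therefore
$$\tfrac12\big(d(c,l_2)+3-(\tau+1)\big)\le1 .$$
Hence some shortest path from $c$ to $l_1$ contains a neighbor $m$ of $l_2$ with $d(m,l_1)=2$, and $d(c,m)=\tau-1$. Start at $p$, be at $c$ at time 1, and follow this path. The walk is at $m$ at time $\tau$, and by $(*)$ it is unseen during $[1,\tau]$.

Reversing time gives such a neighbor $m'$, and a walk from $m'$ at time $\tau$ to $q$ that is unseen during $[\tau,T-1]$. If $m=m'$, the two walks form an imitation that contradicts Theorem 3.1(1). So $m\ne m'$. ∎

On a two-dimensional rectangular grid, the condition for $D=3$ says that the targets are a knight's move apart. Three cells in a straight line is already too far.

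## 5 The Synthesis of Stability on Planar Floors

Obstacles make distant targets attainable. They also make the monitor's route matter, because on its way it can block some of its partner's shortcuts. There may be exponentially many routes. We will show that on a planar floor they have only polynomially many relevant effects.

### Definition 5.1:

Fix a vertex $p$, and call $\lambda(v)=d(p,v)$ the *level* of $v$. A *run from $p$* is a walk $x_0,\dots,x_t$ with $u\le\lambda(x_u)\le u+1$ for all $u$. Its *waves* are given by
$$W_0=\{p\},\qquad \hat W_u=N[W_{u-1}],\qquad W_u=\hat W_u\setminus N[x_u].$$

Thus $W_u$ is the set of vertices that a walk from $p$ can reach at time $u$ while unseen during $[1,u]$. This is the familiar contaminated set of pursuit with limited visibility (Clarke et al. 2020).

**Lemma 5.2:** *On any floor plan, robot 2 has an alibi if and only if there are vertices $p,q$, a run from $p$ of length $\tau\ge1$, and a run from $q$ of length $T-\tau\ge1$, such that:*

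- *both runs end at $l_1$;*
- *$d(p,q)\le T\le d(p,q)+4$;*
- *their last waves $W$ and $W'$ satisfy $W\cap W'=\{l_2\}$.*

**Proof:** Given the runs, let the monitor follow the first and then the second backwards. The possible positions at time $\tau$ of walks from $p$ to $q$ that are unseen during $[1,T-1]$ form the set $W\cap W'$. So any such walk completes an alibi.

Conversely, split a shortest alibi at the time $\tau$ of Theorem 3.1. For $u\le\tau$ we have $\lambda(x_u)\le u+1$, and $\lambda(x_u)\ge\lambda(l_1)-(\tau-u)\ge u$. So the first part of $x$ is a run from $p$. Similarly, the reversed second part is a run from $q$. Items (1) and (4) of the theorem give the remaining conditions. ∎

Given $p,q,T$, let $R_t=\{v: d(v,q)\le T-t\}$. The *trimmed wave* $U_t=W_t\cap R_t$ discards the positions from which $q$ cannot be reached in time. Since $N[R_t]\subseteq R_{t-1}$, we have
$$U_t=\big(N[U_{t-1}]\setminus N[x_t]\big)\cap R_t .$$
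Let $\mathcal F_t(p,q,T)$ be the set of pairs $(x_t,U_t)$ over all runs from $p$ of length $t$.

**The Alibi Algorithm:**

1. For all $p,q,T$ with $d(p,q)\le T\le d(p,q)+4$, set $\mathcal F_0(p,q,T)=\{(v,\{p\}):v\in N[p]\}$.
2. For $t=1,\dots,T-1$, compute $\mathcal F_t$ from $\mathcal F_{t-1}$ by trying every next position of the run and applying the recurrence. Store each resulting pair once, together with one run that produces it.
3. Search for $(l_1,U)\in\mathcal F_\tau(p,q,T)$ and $(l_1,U')\in\mathcal F_{T-\tau}(q,p,T)$ with $0<\tau<T$ and $U\cap U'=\{l_2\}$. If they are found, return the corresponding alibi. Otherwise announce that none exists.

**Theorem 5.3:**

*The alibi algorithm is correct on every floor plan, and is polynomial on planar ones. Hence, for a planar graph and robots that start within sight, one can find a stable plan or establish that none exists in polynomial time.*

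**Proof:** The last wave of the run from $q$ lies in $R_\tau$, and symmetrically for the run from $p$. So trimming does not change the intersection of the two waves, and correctness follows from Lemma 5.2. Running the algorithm for each robot and applying Lemma 2.4 solves the synthesis problem.

It remains to prove that $|\mathcal F_t(p,q,T)|\le n^8+n$ when $G$ is planar. For $t\le3$ there are at most $n^4$ runs. Let $t\ge4$ and $k=t-3$. At most $n$ pairs have an empty trimmed wave, so we consider only runs with $W_1\ne\emptyset$. Call a vertex of $R_t$ *low* if its level is at most $t-2$, and *high* otherwise.

*Step 1: every low vertex is in $U_t$.* Move from $p$ to a vertex of $W_1$ and back to $p$. Then wait, and follow a shortest path so as to arrive at the given vertex at time $t$. At each time $u\ge2$ this walk has level at most $u-2$, while the monitor has level at least $u$. So it is unseen.

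*Step 2: the high part of $U_t$ is determined at one frontier.* Suppose there is a high vertex $v$, as otherwise there is nothing to determine. A shortest path from $v$ to $q$ contains no vertex of level at most $k$. Such a vertex would be at least two steps from $v$, which would give
$$d(p,q)\le k+(T-t-2)=T-5 .$$
So all high vertices lie in the component $K$ of $q$ in the subgraph induced by the levels above $k$. Let $F$ be the set of vertices outside $K$ that have a neighbor in $K$. They all have level $k$. Neither $K$ nor $F$ depends on the run.

Along any walk $z$ from $p$, the *lag* $u-\lambda(z_u)$ is nonnegative and nondecreasing. A walk that is at a high vertex at time $t$ thus has lag at most 1 throughout. So it is in $F$ at time $k$ or $k+1$. Consequently, the high part of $U_t$ is determined by $W_k\cap F$, by $W_{k+1}\cap F$, and by the monitor's subsequent positions. It follows that the pair $(x_t,U_t)$ is determined by the four vertices $x_k,\dots,x_t$ and the two sets
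$$X=F\cap\hat W_k,\qquad Y=F\cap\hat W_{k+1}.$$
It suffices to show that each of $X$ and $Y$ takes at most $n^2$ values.

*Step 3: planarity.* Say that $Z\subseteq F$ *splits* if there are disjoint connected sets $A\supseteq Z$ and $B\supseteq F\setminus Z$, possibly empty, that avoid $K$. Contract $K$ to a single vertex $\kappa$ and fix a plane drawing of the resulting simple graph. This orders $F$ cyclically around $\kappa$.

A set that splits is an interval of this order. Otherwise there would be $a,b,a',b'$ in cyclic order with $a,a'\in Z$ and $b,b'\notin Z$. A path from $a$ to $a'$ in $A$, closed up through $\kappa$, would separate $b$ from $b'$, although these are connected in $B$. There are at most $n^2$ intervals, so it is enough to show that $X$ and $Y$ split.

In both cases we define a connected set $A\ni p$ that meets $F$ exactly in the set $Z$ under consideration. We also define a connected set $P$ of positions of the monitor, disjoint from $A$. Both lie in the levels at most $k$. From each vertex of $F\setminus Z$ we descend along a shortest path towards $p$, and stop just before first entering $A$. Let $v$ be the vertex at which we stop, let $u\ge1$ be its level, and let $w\in A$ be the next vertex, of level $u-1$. We show that $v\in N[P]$. The union of $P$ and these descending paths then serves as $B$.

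For the disjointness of $A$ and $P$ we use that $W_i$ avoids $N[x_i]$, so that
$$x_i\notin W_i\quad\text{and}\quad x_i\notin\hat W_{i+1}\supseteq W_{i+1}\qquad(i\ge1).\tag{5.1}$$

*Step 4: $X$ splits.* Let
$$A=X\cup\{a:\lambda(a)<k,\ a\in W_{\lambda(a)}\},\qquad P=\{x_1,\dots,x_{k-1}\}.$$
Each vertex of $A$ other than $p$ has a neighbor in $A$ one level lower, so $A$ is connected. Since $x_i$ has level $i$ or $i+1$, (5.1) shows that $P$ avoids $A$.

We have $w\in W_{u-1}$, so $v\in\hat W_u$. If $u=k$, then $v$ is the starting vertex of the descent and belongs to $X$, which is false. So $u<k$ and $v\notin W_u$. Hence $v\in N[x_u]\subseteq N[P]$.

*Step 5: $Y$ splits.* Let
$$A=\{a:\lambda(a)<k,\ a\in W_{\lambda(a)}\cup W_{\lambda(a)+1}\}\ \cup\ \{a:\lambda(a)=k,\ a\in\hat W_{k+1}\},$$
$$P=\{x_i:1\le i\le k,\ \lambda(x_i)=i\}.$$
Notice that every vertex of $W_i$ of level $i$ or $i-1$, for $i\le k$, belongs to $A$. For level $k$ this holds because $W_k\subseteq\hat W_{k+1}$. Each vertex of $A$ is the end of a walk from $p$, of lag at most 1, whose earlier vertices are of this kind. So $A$ is connected. Since $\lambda(x_i)-i$ is nonnegative and nonincreasing, the indices in $P$ form an interval, so $P$ is connected. By (5.1), it avoids $A$.

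We have $w\in W_{u-1}\cup W_u$, and there are two cases.

- If $w\in W_u$, then $v\in\hat W_{u+1}$. Since $v\notin A$, we get $u<k$ and $v\notin W_{u+1}$. So $v\in N[x_{u+1}]$. This forces $\lambda(x_{u+1})=u+1$, and hence $x_{u+1}\in P$.
- If $w\in W_{u-1}\setminus W_u$, then $w\in N[x_u]$. This forces $\lambda(x_u)=u$, and hence $x_u\in P$. Moreover $v\in\hat W_u$, while $v\notin W_u$ because $v\notin A$. So $v\in N[x_u]$.

In both cases $v\in N[P]$, which completes the proof. ∎

## 6 Warehouses with Two Storeys

On a planar floor, the shortcuts that the monitor blocks form an interval. If corridors can cross, its choice of route can encode a truth assignment.

A *two-storey warehouse* is a floor plan made of two induced subgraphs of the square grid, together with *lifts*. A lift is an edge joining a cell of the lower storey to the cell directly above it.

**Theorem 6.1:**

*For robots that start within sight, deciding whether a stable plan exists is NP-complete. It remains so for two-storey warehouses.*

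**Proof:** Lemmas 2.4 and 5.2 give certificates of polynomial size, so the problem is in NP. For hardness, let $\varphi$ be a 3-CNF formula. We build a graph from *junctions* joined by *corridors*, which are paths whose inner vertices have degree two. Both robots start at a junction $o$. The parts of the graph are as follows.

- The *track* leads from $o$ to $l_1$. For each variable in turn, it forks into two *branches*, one for each literal, which then merge.
- Two *bundles* lead from $o$ to a junction $j$. Each starts as one corridor, forks repeatedly in two until there is a corridor for each clause, and then merges back into one. The route from $o$ to $j$ through the corridor of a clause is called a *lane* of that clause.
- For each bundle and each occurrence of a literal in a clause, a single edge, called a *window*, joins the corridor of the clause to the branch of the literal. Its ends are junctions that subdivide these corridors.
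- The *private corridor* leads from $o$ to $j$ and contains $l_2$.
- The *return corridor* joins $j$ to $l_1$.

We assign *heights* to all vertices except the inner vertices of the return corridor. List the following events in order: $o$; the forks of the bundles; for each variable, its fork, its windows and its merge; the merges of the bundles; and $j$. Give them the heights $0,M,2M,\dots$, where $M\ge8$ is an even number chosen below. A window at height $h$ has its lane end at height $h$ and its track end at height $h+1$.

Let $J$ be the height of $j$, and let $L=J-2$. The vertex $l_1$ has height $L+1$, and $l_2$ has height $L$. The return corridor has length $2J+1$. Every other corridor gains one unit of height per edge.

Call a path *climbing* if each step increases the height. The following facts are immediate.

- (a) The height of a vertex is its distance from $o$, and the shortest paths from $o$ to it are the climbing ones.
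- (b) A climbing path cannot leave the track. So the climbing paths from $o$ to $j$ are the lanes and the private corridor. A climbing path from $o$ to $l_1$ enters at most one bundle, and at most one branch of each variable.
- (c) $d(j,l_1)\ge5$ and $D\ge4$.

*Robot 1 always has an alibi.* Robot 1 starts on the track at height 1 and climbs to $l_1$. Robot 2 starts at $o$ and climbs the private corridor. Both continue into the return corridor, and they become adjacent at time $2J-1$. Robot 1 is then $J+1$ steps from $l_1$ and $J$ steps from $j$ along this corridor. To arrive there through $j$, it would have to reach $j$ by time $J-1$. This requires a climbing path from the track to $j$, and there is none. So it must be at $l_1$ by time $L$, and it cannot be there earlier. At time $L$, robot 2 is at $l_2$.

*If $\varphi$ is satisfiable, then robot 2 has an alibi.* The monitor starts on the track at height 1 and climbs through the branches of the true literals. It reaches $l_1$ at time $L$ and stays there. Robot 2 starts at $o$ and follows the private and return corridors. It is first seen again at the last inner vertex of the return corridor, at time $3J$, when the plan ends.

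An imitation cannot visit $l_1$: it is too far away until time $L$, and would be seen there afterwards. So it must be at $j$ at time $J$, having climbed all the way. On a lane it would be seen through the window of a true literal. Hence it takes the private corridor and hits at time $L$.

*If robot 2 has an alibi, then $\varphi$ is satisfiable.* Take a shortest alibi, with the notation of Theorem 3.1. Since $D\ge4$, item (2) of the theorem gives $1<\tau<T-1$. The shortest path $y_1,\dots,y_{T-1}$ cannot traverse the whole private corridor, because substituting a lane would contradict item (3). So one of its ends is an inner vertex of this corridor.

Let $e$ be any such end, of height $h$. Items (2) and (3) give $d(e,l_1)\le d(e,l_2)+3$. That is,
$$\min\{h+L+1,\ J-h+d(j,l_1)\}\le|L-h|+3 .$$
By (c), this forces $h=1$. So there is exactly one such end and, reversing time if necessary, it is $y_1$. It follows that $\tau=L$ and that $y_J=j$, with $J\le T-1$. The only vertex of $N[y_1]$ within distance $L+1$ of $l_1$ is $o$, so $p=o$. By (a), the walk $o,x_0,\dots,x_L$ is a climbing path, and $x_t$ has height $t+1$ for $t\le L$.

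By (b), there is a bundle that this path does not enter. Take any clause, and consider the walk that climbs its lane in this bundle and then follows $y$ from time $J$ on. It is not at $l_2$ at time $\tau$, so it is seen at some time in $[1,T-1]$. It is at $y_{T-1}$ at time $T-1$, so by item (2) and $(*)$ it is unseen during $[\tau,T-1]$. Hence it is seen at a time $t<L$, at height $t$, by a monitor at height $t+1$ outside the bundle. This can happen only through a window. So the monitor enters the branch of some literal of every clause. By (b) it never enters both branches of a variable, so $\varphi$ is satisfiable.

By Lemma 2.4, a stable plan therefore exists if and only if $\varphi$ is satisfiable.

*Layout.* Place the junctions, including $l_1$, far apart along a row of the lower storey, except that the two ends of a window occupy adjacent cells. Put each junction on a cell whose coordinate sum has the parity of its height. A junction has degree at most four, and each end of a window meets two corridors. So within a box of constant size around each junction or window, we can bend the corridors to head north in distinct, non-adjacent columns.

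Number the rows north of these boxes $1,2,\dots$. The two ends of the $i$-th corridor continue to rows $4i$ and $4i+2$ respectively, and take lifts there. On the upper storey they run east to a common column beyond all the boxes, where one cell joins them. This creates no unintended adjacency.

The resulting corridor lengths have the required parities and are $O(|\varphi|)$, independently of $M$. Moving a joining column one step east lengthens its corridor by two. Every required length is at least $M-2$. So with a sufficiently large even $M=O(|\varphi|)$, all the required lengths can be met exactly, and the warehouse has polynomial size. ∎

## 7 Discussion

We have studied stable joint plans in the setting that originally motivated them. For two robots that start within sight, and must reach one pair of targets, the answer depends on the floor. Without free-standing obstacles, the targets can be at most three steps apart. On any planar floor, the attainable targets can be recognized in polynomial time. With two storeys, recognizing them is NP-complete.

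Conceptually, an alibi is a proof of location by travel time. That idea underlies distance bounding and secure location claims (Brands & Chaum 1993; Sastry, Shankar, & Wagner 2003), where signals travel much faster than the parties. Here there is a single verifier, it is no faster than the prover, and it has an appointment of its own at $l_1$. This is why obstacles help the designer: they provide separated routes along which neither robot can imitate the other's progress.

Technically, the general bound of (Tennenholtz 1997) leaves a search through sets of undetected positions, of which there may be exponentially many. Equal speeds confine that search to deviators who are at most one step behind schedule (Theorem 3.1). Planarity then describes those deviators by two intervals (Theorem 5.3). The non-crossing argument in Step 3 is standard, and the work lies in reducing the problem to it. We have not tried to optimize the exponent. In contrast to the planning and verification methods of Wardega et al. (2019; 2023), our algorithm is both complete and polynomial. Their setting, with many robots, collisions and forbidden zones, is not covered by our results.

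We leave three questions open. The first concerns robots that start out of sight. By Lemma 2.4, we have determined which goals are attainable from *every* initial configuration. A particular distant start may permit more, since both robots can then use their known initial positions in a single simultaneous proof. The second is whether the planar algorithm extends to larger sight ranges. The third is what happens when the robots obstruct each other, so that the monitor can also use its body to close a corridor.
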